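\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\JI}{J^{\mathrm{iid}}}
\newcommand{\eps}{\varepsilon}

\title{Unbiased Gradients Can Lose a Factor $K$\\ on the Plackett--Luce Best-of-$K$ Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what policy-gradient training guarantees for $J=\E[\max_{i\in S}R_i]$, where $S$ consists of $K$ items drawn without replacement from a softmax policy and the rewards are random. Recent work supplies unbiased estimators of $\nabla J$ and shows that the usual i.i.d.\ Max@$K$ weights are biased for it. We prove that removing the bias can cost a factor of order $K$ in the value reached. The worst-case approximation ratio of small-step stochastic gradient ascent with \emph{any} unbiased estimator of bounded variance lies between $1/(4K)$ and $5/K$ (Theorem~\ref{thm:main}). The loss occurs from the uniform policy, on a pass@$K$ instance of polynomial size, and is permanent. Natural gradient flow suffers it too, on a larger instance. Bad basins are not the cause: $J$ is harmonic for a branching diffusion, and every component of every superlevel set reaches the sharp fraction $K/(2K-1)$ of the optimum (Theorem~\ref{thm:landscape}). The biased leave-one-out weights, applied to the same $K$ samples, reach half of the optimum from every initialization. With a pool of $2K$ samples their ratio can be exponentially small (Theorem~\ref{thm:iid}). Finally, a rank-conditioned credit rule attains the ratio $1-1/e-o_K(1)$, which is asymptotically optimal among efficient methods, and attains $1-o_K(1)$ when each problem has one correct answer (Theorem~\ref{thm:credit}). All results concern tabular softmax policies.
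\end{abstract}

\section{Introduction}

A system that proposes $K$ distinct candidates and keeps the best is judged by the \textbf{coupled} objective
\[
J(\theta)=\E\Big[\max_{i\in S}R_i\Big],\qquad S\ \text{a size-$K$ Plackett--Luce draw from }p_\theta .
\]
Gumbel-Top-$K$ sampling and Stochastic Beam Search produce such draws \citep{kool19}. \citet{jx26} separated $J$ from the \textbf{i.i.d.} objective $\JI$, in which the candidates are drawn with replacement. They showed that gradient weights designed for $\JI$ are biased for $\nabla J$, and built an unbiased estimator that reuses a pool of $n>K$ items. They left open when this correction should be used. Answering that requires knowing where each update takes the policy.

\paragraph{The gap.}
The guarantees we know for Plackett--Luce set policies concern bias, variance, running time, or convergence to stationary points \citep{gadetsky20,oosterhuis21,jx26,gong26}. They do not bound the value reached. For $K=1$, softmax policy gradient converges to the optimum \citep{mei20,agarwal21}. For larger $K$ the problem contains maximum coverage, so a ratio above $1-1/e$ is NP-hard \citep{feige98}, while projected gradient ascent on the multilinear extension achieves $1/2$ \citep{hassani17}. One would therefore expect the exact gradient of $J$ to achieve a constant ratio. We show that it does not.

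\paragraph{A clarification about rewards.}
\citet{jx26} fix the reward vector. We draw it afresh at each step, to model what the policy cannot see: hidden tests, a user's intent, or the true answer. Their estimator remains unbiased, by conditioning on $R$. This uncertainty is what makes $K>1$ useful to a fully trained policy. With a fixed reward vector, a point mass on the best item is already optimal.

\paragraph{This note.}
The main result is that the exact gradient has worst-case ratio $\Theta(1/K)$, while a biased update on the same samples has a constant ratio. The table lists the worst-case fraction of the optimum for each method we analyze.
\begin{center}
\begin{tabular}{lll}
\toprule
method & fraction of the optimum & Theorem\\
\midrule
unbiased estimator of $\nabla J$, any $n$ & between $1/(4K)$ and $5/K$ & \ref{thm:main}\\
best path inside a superlevel set of $J$ & exactly $K/(2K-1)$ & \ref{thm:landscape}\\
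i.i.d.\ weights, $n=K$ & at least $1/2$ & \ref{thm:iid}(a)\\
i.i.d.\ weights, $n=2K$ & at most $2^{-K}\mathrm{poly}(K)$ & \ref{thm:iid}(b)\\
i.i.d.\ weights, duplicates restored, any $n$ & at least $1-1/e$ & \ref{thm:iid}(c)\\
rank-conditioned credit & at least $1-1/e-o_K(1)$ & \ref{thm:credit}\\
\quad with one correct answer per problem & $1-o_K(1)$ & \ref{thm:credit}\\
\bottomrule
\end{tabular}
\end{center}
In the numerical example of \citet{jx26}, the relative bias is largest as $K/n\to1$. For the value reached, $n=K$ turns out to be safe, and the danger lies in sample reuse.

\section{Preliminaries}

\paragraph{Objective.}
There are $M>K\ge2$ items, with logits $\theta\in\mathbb R^M$, weights $w_i=e^{\theta_i}$, total weight $Z$, and probabilities $p_i=w_i/Z$. We write $w(A)=\sum_{i\in A}w_i$. The reward vector $R\in[0,1]^M$ is independent of the draw; a \emph{pass@$K$ instance} is one with $R\in\{0,1\}^M$. Put
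\[
f(A)=\E\max_{i\in A}R_i,\qquad f(\emptyset)=0,\qquad f(i\mid A)=f(A+i)-f(A).
\]
The function $f$ is monotone and submodular. Fix a best $K$-set $O$. Then $\OPT:=f(O)=\sup_\theta J(\theta)$.

\paragraph{The sampler.}
Give item $i$ an independent exponential clock $T_i$ of rate $w_i$, and let $S_k$ be the set of the first $k$ items to ring. The draw is $S=S_K$ and the pool is $S_n$. Let $T$ be the $K$-th smallest clock and $\mu=\E T$. Memorylessness gives the \emph{restart property}: given the first $k$ items, the other $K-k$ items of $S$ can be coupled to lie in an independent copy of $S$. Indeed, they may be taken to be the first $K-k$ new items of an independent race.

\begin{lemma}[the exact gradient]\label{lem:grad}
We have $\partial J/\partial\theta_i=w_iu_i$, where
\begin{equation}\label{eq:u}
u_i:=\frac{\partial J}{\partial w_i}=\E\Big[T\,\ind\{i\notin S\}\,\big(f(S_{K-1}+i)-f(S)\big)\Big].
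\end{equation}
\end{lemma}
\begin{proof}
Raising $w_i$ by $\delta$ replaces $T_i$ by its minimum with an independent clock of rate $\delta$. The set $S$ changes exactly when $i\notin S$ and the new clock rings before $T$, and it then becomes $S_{K-1}+i$. The new clock does so with conditional probability $1-e^{-\delta T}$. Divide by $\delta$ and let $\delta\to0$.
\end{proof}

Thus an outsider is compared only with the \emph{last} item drawn, however useless the other $K-1$ may be.

\paragraph{Training.}
Let $h(\theta)$ be a vector field with $\sum_ih_i=0$. \emph{SGD on $h$} is the iteration $\theta_{t+1}=\theta_t+\eta_t\widehat g_t$ with deterministic positive steps, where
\[
\E[\widehat g_t\mid\text{past}]=h(\theta_t),\qquad
\E[\|\widehat g_t\|^2\mid\text{past}]\le V,\qquad
\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2<\infty .
\]
The \emph{natural flow} of $h$ is $\dot\theta_i=h_i/p_i$, which preconditions $h$ by the Fisher matrix of $p_\theta$.

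We view SGD in continuous time $r$ by holding $\theta(r)=\theta_t$ for a duration $\eta_t$. Let $x(r)$ satisfy $\dot x=h(\theta(r))$. During step $t$,
\begin{equation}\label{eq:track}
\big\|\theta(r)-x(r)-\big(\theta_0-x(0)+\xi_t\big)\big\|\le\eta_t\sqrt V,
\qquad \xi_t=\sum_{s<t}\eta_s\big(\widehat g_s-h(\theta_s)\big).
\end{equation}
The martingale $\xi_t$ has second moment at most $V\sum\eta_t^2$, so it converges almost surely.

\begin{lemma}[escape criterion]\label{lem:escape}
Let $c(\theta)>0$ be continuous, let $y\ge0$ be a fixed vector, and let $C,\eps>0$. Suppose that $h_i/w_i\ge-Cc$ everywhere, and that $\sum_iy_ih_i/w_i\ge\eps c$ wherever $J\le\gamma$. Then SGD on $h$ satisfies $\limsup_tJ(\theta_t)\ge\gamma$ almost surely, from every $\theta_0$.
\end{lemma}
\begin{proof}
Choose $x(0)=\theta_0+\lim\xi_t$, so that $\theta(r)-x(r)\to0$. The variables $z_i=e^{-x_i}$ obey $\dot z_i=-(1+o(1))h_i/w_i$. Suppose $J\le\gamma$ from some time on. Write $h_i/w_i$ as the difference of the nonnegative terms $h_i/w_i+Cc$ and $Cc$. This shows that eventually $\frac{d}{dr}\langle y,z\rangle\le-\eps c/2$. Since $\langle y,z\rangle\ge0$, we get $\int c\,dr<\infty$.

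Eventually also $\dot z_i\le2Cc$, so every $z_i$ is bounded and every $x_i$ is bounded below. As $\sum_ix_i$ is constant, $\theta$ stays in a compact set. Then $c$ is bounded away from zero, contradicting $\int c\,dr<\infty$.
\end{proof}

\section{Exact gradients lose a factor $K$ (Theorem 1)}

\begin{theorem}[worst-case ratio of the exact gradient]\label{thm:main}
There is an absolute constant $c>0$ such that the following hold for every $K\ge2$.
\begin{itemize}
\item[(a)] On every instance and from every $\theta_0$, SGD on $\nabla J$ satisfies $\limsup_tJ(\theta_t)\ge\OPT/(4K)$ almost surely.
\item[(b)] There is a pass@$K$ instance with $O(K^{16})$ items with the following property. If $\rho\in(0,1)$, $\|\theta_0\|_\infty\le cK^{-7}$ and $V\sum_t\eta_t^2\le c\rho K^{-14}$, then with probability at least $1-\rho$, SGD on $\nabla J$ satisfies
\[
J(\theta_t)\le\frac5K\,\OPT\qquad\text{for all }t .
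\]
Gradient flow from $\theta_0$ obeys the same bound.
\item[(c)] On an instance of the same form with $\exp(O(K^8))$ items, the natural flow of $\nabla J$ from $\theta=0$ obeys the same bound at all times.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $i$ be a best single item and $m=f(\{i\})\ge\OPT/K$. We may assume $m>0$. We first bound two second moments.

Given the race up to a time $t<T$, the remaining wait is dominated by an independent copy of $T$. Hence
\[
\E T^2=2\int_0^\infty\E(T-t)^+\,dt\le2\mu\int_0^\infty\Pr(T>t)\,dt=2\mu^2 .
\]
Next write $f(S)=\sum_k\Delta_k$ with $\Delta_k=f(S_k)-f(S_{k-1})\in[0,m]$. By the restart property and submodularity, $\sum_{l>k}\Delta_l$ has conditional mean at most $J$ given the first $k$ items. Expanding the square gives $\E f(S)^2\le mJ+2J^2$.

Now $f(S_{K-1}+i)\ge m$ always, and $f(S)\ge m$ when $i\in S$. So \eqref{eq:u} and Cauchy--Schwarz give
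\[
u_i\ge\E\big[T\,(m-f(S))\big]\ge\mu\Big(m-\sqrt{2mJ+4J^2}\Big).
\]
This is at least $(1-\sqrt3/2)\,m\mu$ when $J\le m/4$. Also $u_j\ge-\mu$ for all $j$. Apply Lemma~\ref{lem:escape} with $c=\mu$ and $y$ the indicator of $i$.
\end{proof}

\begin{proof}[Proof idea for (b) and (c)]
Take a set $D$ of $K-1$ \emph{decoys}, a set $G$ of $K$ \emph{good items}, and a large set $B$ of \emph{paraphrases} of one answer. Up to normalization, let
\begin{equation}\label{eq:instance}
f(A)=2\cdot\ind\{A\cap D\ne\emptyset\}+\frac{|A\cap D|}{K}+2\cdot\ind\{A\cap B\ne\emptyset\}+|A\cap G| .
\end{equation}
This is a pass@$K$ instance: the correct set is $D$, a single decoy, $B$, or a single good item, with probabilities proportional to the coefficients. The set $G$ is worth $K$, and every set avoiding $G$ is worth less than $5$.

Initially a draw consists of paraphrases, so the decoys rise faster than the good items. They come to fill $K-1$ places, and one paraphrase takes the last. This state sustains itself. By \eqref{eq:u}, a good item is compared with the \emph{first} paraphrase, worth $2$, and loses. A missing decoy is compared with a \emph{second} paraphrase, worth $0$, and wins. The profitable exchange of a decoy for a good item is too rare to matter. Appendix~\ref{app:trap} gives the full proof.
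\end{proof}

\begin{remark}[estimators covered]
The variance condition holds for joint-score REINFORCE with a bounded baseline, and for all its Rao--Blackwellizations. It also holds for the ideal estimator of \citet{jx26} when $n\ge2K$, because their second-moment bound can be made uniform in $\theta$.

To see this, normalize $Z=1$, let $\tau$ be the $(n{+}1)$-st clock, and put $q_i(t)=1-e^{-p_it}$. Their score bounds (their Appendix~B) and Jensen's inequality bound $\E\|\widehat g\|^2$ by a constant times the sum, over $K$-sets $A$, of
\[
\Pr(S=A)\;\E\Big[\big(1+\tau(1-p(S_n))\big)^2\,\ind\{A\subseteq S_n\}\prod_{i\in A}q_i(\tau)^{-2}\Big].
\]
Let $b=1-p(A)$. On $\{A\subseteq S_n\}$, the threshold $\tau$ is a sum of $n-K+1$ gaps between clocks outside $A$, with rates decreasing from $b$ to $1-p(S_n)$. So $\tau(1-p(S_n))\le\Gamma\le b\tau$, where $\Gamma\sim\mathrm{Gamma}(n-K+1)$ depends only on those clocks. The ratio $q_i(xt)/q_i(t)$ lies between $1$ and $x$. This gives $\Pr(S=A)\le(1+K!)\prod_{i\in A}q_i(1/b)$ and $q_i(\tau)\ge\min(1,\Gamma)\,q_i(1/b)$. Integrating out the clocks in $A$ bounds the term by $(1+K!)\,\E[(1+\Gamma)^2\max(1,\Gamma^{-K})]$, which is finite for $n\ge2K$.
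\end{remark}

\section{The landscape is not the cause (Theorem 2)}

The trap of Theorem~\ref{thm:main} lies at infinity in logit space. One can always leave it while losing arbitrarily little value.

\begin{theorem}[harmonicity and basins]\label{thm:landscape}
On every instance,
\begin{equation}\label{eq:harm}
\sum_iw_i\,\frac{\partial^2J}{\partial w_i^2}=0 .
\end{equation}
Unless it is constant, $J$ has no local maximum at finite logits. On every connected component of a nonempty set $\{\theta:J(\theta)>\gamma\}$, the supremum of $J$ is at least $\frac{K}{2K-1}\OPT$. This constant is sharp for every $K$.
\end{theorem}

Identity \eqref{eq:harm} is implicit in population genetics, where the order in which neutral alleles die out has a reversed Plackett--Luce law \citep{baxter07}. We prove it directly and use it as a lossless rounding scheme.

\begin{proof}
\emph{The identity.} The density $\varphi=we^{-wt}$ satisfies $w\,\partial_w^2\varphi=-\partial_t(t^2\varphi)$. So the operator in \eqref{eq:harm} sends the joint density of the clocks to minus the divergence of $(t_1^2,\dots,t_M^2)$ times that density. This field is tangent to the hyperplanes $t_i=t_j$ and $t_i=0$, and it decays exponentially. Its divergence therefore integrates to zero over the cone of any ranking. This proves \eqref{eq:harm}. The strong maximum principle and analyticity rule out local maxima.

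\emph{Rounding.} The function $J$ extends continuously to all $w\ge0$ with at least $K$ positive coordinates. It suffices to build paths in this larger domain, since adding a small constant to every weight moves a compact path back to finite logits.

Start where $J>\gamma$ and run independent Feller diffusions $dw_i=\sqrt{2w_i}\,dB_i$. Their generator is the operator in \eqref{eq:harm}, and they are absorbed at zero at finite, almost surely distinct times. Until the first absorption, $J(w)$ is a bounded martingale. By optional stopping it stays above $\gamma$ up to and including that time with positive probability. So some path in $\{J>\gamma\}$ deletes exactly one item. Repeat until the support is a $K$-set $A$. On that whole face, $J=f(A)>\gamma$.

\emph{Exchanges.} Suppose $f(A-a+o)>f(A)$. Move within the face to weight $1$ on $A-a$ and weight $\eps$ on $a$, then transfer the weight of $a$ linearly to $o$. During the transfer, $J$ is within $O(\eps)$ of a convex combination of $f(A)$ and $f(A-a+o)$, so it stays above $\gamma$ for small $\eps$. We thus reach a set $A$ that no exchange improves.

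The argument of \citet{nwf78} now applies. Choose $a\in A$ with $\Delta:=f(a\mid A-a)\le f(A)/K$. Every item $o$ has $f(o\mid A-a)\le\Delta$, so
\[
\OPT\le f(A-a)+K\Delta=f(A)+(K-1)\Delta\le\tfrac{2K-1}{K}f(A).
\]

\emph{Sharpness.} Take $K$ row items, forming a set $A$, and $K$ column items. The correct set is a given row--column pair with weight $1$, or a given single column with weight $K-1-\eps$. In these units $f(A)=K^2$ and $\OPT\ge K(2K-1-\eps)$, and each single exchange from $A$ loses $\eps$. Let $\pi=\Pr(S\ne A)$. The restart property gives $\Pr(|S\setminus A|\ge2)\le\pi^2$. Hence there is $\pi_0>0$ such that $J\le f(A)-\eps\pi/2$ whenever $\pi\le\pi_0$. The set $\{J>f(A)-\eps\pi_0/2\}$ avoids $\pi=\pi_0$ and contains all policies with small enough $\pi$. So it has a component inside $\{\pi<\pi_0\}$, where $J\le f(A)$. Let $\eps\to0$.
\end{proof}

\section{When the i.i.d.\ weights are safe (Theorem 3)}

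We now apply i.i.d.\ weights to the coupled pool with no correction:
\begin{equation}\label{eq:iid}
\widehat g_{\mathrm{iid}}=\binom nK^{-1}\sum_{\substack{A\subseteq S_n\\|A|=K}}\ \sum_{i\in A}\Big(\max_{j\in A}R_j-\max_{j\in A-i}R_j\Big)\nabla_\theta\log p_i .
\end{equation}
These are the weights of \citet{tang25} for $n=K$, and the weights $s^{(\mathrm{loo}-1)}$ of \citet{pkpo25} for general $n$. Under the coupled sampler a baseline changes the mean of the update, so our statements concern this particular baseline.

For part (c) we \emph{restore duplicates} by building a sequence of length $n$ from the ordered pool. At each step, repeat an item $i$ already used with probability $p_i$, and otherwise take the next item of the pool. The resulting sequence is i.i.d.\ from $p$ and needs no new reward evaluations.

\begin{theorem}[the uncorrected weights]\label{thm:iid}
The statements about SGD below hold almost surely, from every $\theta_0$.
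\begin{itemize}
\item[(a)] For $n=K$, SGD with \eqref{eq:iid} satisfies $\limsup_tJ(\theta_t)\ge\OPT/2$ on every instance. Along the natural flow from $\theta=0$, the average of $J$ over $[0,r]$ is at least $\OPT/2-(\log M)/(2r)$.
\item[(b)] For each $n>K$ there is a pass@$K$ instance on which SGD with \eqref{eq:iid} satisfies
\[
\lim_tJ(\theta_t)\le2\sqrt{KH_K\,n(n-K)\Big/\binom nK}\ \cdot\OPT,\qquad H_K=\sum_{k\le K}\frac1k .
\]
The factor is $O(\sqrt{\log K/K})$ at $n=K+3$ and $2^{-K}\mathrm{poly}(K)$ at $n=2K$.
\item[(c)] For every $n\ge K$, SGD with the same weights applied to the restored sequence satisfies $\limsup_tJ(\theta_t)\ge(1-(1-1/K)^K)\,\OPT$ on every instance.
\end{itemize}
\end{theorem}

\begin{proof}
The mean of \eqref{eq:iid} is $h=a-\lambda p$, where $a_i\ge0$ is the expected weight given to item $i$ and $\lambda=\sum_ia_i$.

(a) Here $a_i=\E[\ind\{i\in S\}f(i\mid S-i)]$, so $\lambda\le J$ by submodularity. Take an ordered list of $K-1$ items avoiding $o$, and insert $o$ at any of $K$ positions. The Plackett--Luce probability gains one factor, which is at least $p_o$, and the other denominators do not increase. Hence
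\[
\Pr(S=A+o)\ge Kp_o\Pr(S_{K-1}=A)\qquad(|A|=K-1,\ o\notin A).
\]
It follows that $a_o/p_o\ge K\,\E f(o\mid S_{K-1})\ge K\,\E f(o\mid S)$. Since $\sum_{o\in O}f(o\mid S)\ge\OPT-f(S)$,
\begin{equation}\label{eq:half}
\sum_{o\in O}\Big(\frac{a_o}{p_o}-\lambda\Big)\ge K(\OPT-2J).
\end{equation}
Also $h_i/w_i=(a_i/p_i-\lambda)/Z\ge-1/Z$. Apply Lemma~\ref{lem:escape} with $c=1/Z$, $y=\ind_O$ and any $\gamma<\OPT/2$. Under the natural flow, the left side of \eqref{eq:half} is the derivative of $\sum_{o\in O}\log p_o$. That sum starts at $-K\log M$ and stays negative, so integrating gives the second claim.

(b) Take $M=n$ items: a set $D$ of $K$ decoys and a set $B$ of $n-K$ paraphrases. Up to normalization, let $f(A)=v|A\cap D|/K+\ind\{A\cap B\ne\emptyset\}$, so that $\OPT\ge1$. The pool is the whole support. Hence $a$ does not depend on $\theta$, is constant on each group, and has
\[
a(D)=\frac{vK}{n},\qquad a(B)=K(n-K)\Big/\binom nK .
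\]
The field $h$ is the gradient of $\langle a,\theta\rangle-\lambda\log Z$. This function is strictly concave and has a maximizer on each hyperplane $\sum_i\theta_i=\mathrm{const}$, and the iterates stay in one such hyperplane. So $p\to a/\lambda$ almost surely, by the standard convergence theorem for concave SGD \citep{rs71}.

A paraphrase enters $S$ only if it rings before the last decoy. In the limit this has probability at most $KH_K\,a(B)/a(D)$. Therefore $\lim J\le v+KH_K\,n(n-K)/\big(v\binom nK\big)$. Optimize over $v$.

(c) Now $h=\nabla_\theta\JI$ \citep{pkpo25}, where
\[
\JI(p)=\E\int_0^1\Big(1-\big(1-p(\{i:R_i>x\})\big)^K\Big)dx .
\]
As in \citet{pasteris24}, this is concave in $p$, and the uniform distribution $y$ on $O$ has $\JI(y)\ge(1-(1-1/K)^K)\OPT$. The first $K$ terms of the restored sequence lie in $S$, so $\JI(p)\le J$. Concavity gives $\sum_iy_ih_i/w_i\ge(\JI(y)-J)/Z$, and $h_i/w_i\ge-K/Z$. Apply Lemma~\ref{lem:escape}.
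\end{proof}

\begin{remark}[the i.i.d.\ surrogate wastes distinctness]\label{rmk:waste}
Suppose each problem has one correct answer, so the optimum lists the $K$ likeliest. Give $N$ answers weight $1$, and give $K$ answers weight $v=\big((1-\frac1{2N})/(1-\frac1{2K})\big)^{K-1}$. By the first-order conditions, the unique maximizer of $\JI$ spreads mass $1/2$ evenly over each group. As $N\to\infty$ we have $v\ge4/3-o(1)$, and each pick without replacement lands among the $N$ answers with probability at least $1/2-o(1)$. So this policy has $J\le(7/8+o(1))\OPT$, for every $K$.
\end{remark}

\section{A rank-conditioned update with the optimal ratio (Theorem 4)}

For large $K$, one update keeps the ratio $1-1/e$ and removes the loss in Remark~\ref{rmk:waste}. It uses the rewards and probabilities of the $K$ drawn items, and the $(K{+}1)$-st clock $\tau$. Give each $i\in S$ the credit
\[
C_i=\int_0^{R_i}\!\!\int_0^1e^{z-1}(1-z)^{\#\{j\in S-i:\ R_j>x\}}\,dz\,dx\ \in[0,1],
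\]
and update
\begin{equation}\label{eq:update}
\theta\leftarrow\theta-\eta\ell,\qquad \ell_i=\ind\{i\in S\}\,\frac{1-C_i}{1-e^{-w_i\tau}} .
\end{equation}
The credit is the non-oblivious rule of \citet{gairing09} and \citet{fw14}. The denominator is the rank-conditioned inclusion probability \citep{ck08,jx26}. Let $f_1$ and $J_1$ be the parts of $f$ and $J$ earned on the event that $R$ has exactly one nonzero entry.

\begin{theorem}[rank-conditioned credit]\label{thm:credit}
Let $\alpha=1-1/e$ and $\eps=\sqrt{8\log K/K}$. Run \eqref{eq:update} for $L$ steps from $\theta_0=0$ with $\eta^2=2(1+K\log M)/(3ML)$. Then
\[
\frac1L\sum_{t<L}\E\Big[J(\theta_t)-\frac{J_1(\theta_t)}e\Big]\ge(\alpha-\eps)\,\OPT-\sqrt{\frac{6M(1+K\log M)}{L}} .
\]
As $L\to\infty$, the ratio is thus at least $1-1/e-\eps$ on every instance, and at least $1-\eps/\alpha$ when each problem has one correct answer.
\end{theorem}

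\begin{proof}
We may assume $\eps<\alpha$. Put $K'=(1-\eps)K$, so that $0<K'\le K-2$.

\emph{The mean update.} Let $A_z$ keep each element of $A$ independently with probability $z$, and set $\chi(i\mid A)=\int_0^1e^{z-1}\E f(i\mid A_z)\,dz$. Then $C_i$ has conditional mean $\chi(i\mid S-i)$. In the race without item $i$, let $S^{-i}$ be the first $K-1$ items and $b_i\ge T$ the $K$-th clock. We have $i\in S$ exactly when $T_i<b_i$, and then $\tau=b_i$ and $S-i=S^{-i}$. Hence
\[
\E\ell_i=1-v_i,\qquad v_i:=\E\,\chi(i\mid S^{-i}),\qquad \E\ell_i^2\le\E\big[(1-e^{-w_ib_i})^{-1}\big].
\]
The expected total credit is $\lambda:=\E\sum_{i\in S}C_i=\sum_i\E\big[(1-e^{-w_ib_i})\,\chi(i\mid S^{-i})\big]$.

\emph{Credit of the optimal set.} Fix the clocks and let $\phi(z)$ be the expected value of $f$ on the $z$-thinning of $S$. Then $\sum_{i\in S}\chi(i\mid S-i)=\int_0^1e^{z-1}\phi'\,dz\le f(S)$. Since $S^{-o}\subseteq S$, submodularity and integration by parts give
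\[
\sum_{o\in O}\chi(o\mid S^{-o})\ge\int_0^1e^{z-1}\big(f(O)-\phi\big)\,dz=\alpha f(O)-f(S)+\int_0^1e^{z-1}\phi'\,dz .
\]
Apply this to the monotone submodular function $f-f_1$. The function $f_1$ is additive, so its credits are exactly $\alpha f_1(\{i\})$. Adding the two parts,
\begin{equation}\label{eq:comp}
\sum_{o\in O}v_o\ge\alpha\OPT-(J-J_1/e-\lambda),\qquad J-J_1/e-\lambda\ge0 .
\end{equation}

\emph{Credit of the policy.} Choose $t_*$ so that the numbers $y_i=1-e^{-w_it_*}$ sum to $K'$. Bernstein's inequality gives $\Pr(T<t_*)\le e^{-(K-K')^2/(2K)}=K^{-4}$. Splitting on the event $\{b_i<t_*\}$ and using $\chi\le\OPT$, we get $\langle y,v\rangle\le\lambda+K^{-3}\OPT$. Let $y^*=(1-\eps)\ind_O$. Since $K^{-3}\le\eps/e$, \eqref{eq:comp} yields
\begin{equation}\label{eq:lin}
\langle y^*-y,v\rangle\ge(\alpha-\eps)\OPT-J+J_1/e .
\end{equation}

\emph{Second moment.} By concavity of $t\mapsto1-e^{-w_it}$, we have $y_i\E\ell_i^2\le\E\max(1,t_*/T)$. An item outside the $K-2$ heaviest has $y_i\le K'/(K-1)\le1-1/K$, so $w_it_*\le Ky_i$. These values of $w_it_*$ sum to at most $K^2$. The event $T<t_*/s$ requires two such items to ring by time $t_*/s$. Therefore
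\[
y_i\E\ell_i^2\le1+\int_1^\infty\min(K^{-4},K^4s^{-2})\,ds\le3 .
\]

\emph{Potential.} Let $\Psi(x)=\E(x+\mathcal G)^+$, with $\mathcal G$ standard Gumbel. Then $\Psi'(x)=1-\exp(-e^x)$, $0\le\Psi''\le\Psi'$, and $x^+\le\Psi(x)\le e^x$. Define
\[
\Phi(\theta)=\min_\kappa\Big\{K'\kappa+\sum_i\Psi(\theta_i-\kappa)\Big\}.
\]
The minimizer is $\kappa=-\log t_*$. We have $\Phi(\theta)\ge\langle y^*,\theta\rangle$, and $\Phi(0)\le1+K\log M$ by taking $\kappa=\log M$. As $\ell\ge0$, Taylor's theorem at fixed $\kappa$ gives
\[
\Phi(\theta-\eta\ell)\le\Phi(\theta)-\eta\langle y,\ell\rangle+\frac{\eta^2}2\sum_iy_i\ell_i^2 .
\]
Sum over the steps and take expectations. Since $y$ and $y^*$ both sum to $K'$,
\[
\sum_{t<L}\E\big\langle y^*-y(\theta_t),v(\theta_t)\big\rangle\le\frac{1+K\log M}{\eta}+\frac{3\eta ML}2 .
\]
Combining this with \eqref{eq:lin} proves the theorem.
\end{proof}

\section{Related work}

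\paragraph{(1) Gradient estimators.}
\citet{tang25} and \citet{pkpo25} estimate $\nabla\JI$. \citet{gadetsky20}, \citet{oosterhuis21} and \citet{jx26} estimate gradients of Plackett--Luce objectives, and \citet{gong26} prove convergence to stationary points for top-$k$ selection. Theorem~\ref{thm:main} is a statement about the mean field $\nabla J$, so variance reduction does not avoid it.

\paragraph{(2) Submodular maximization.}
The ratio $1/2$ is classical for exchange algorithms \citep{nwf78} and for marginal-contribution games \citep{vetta02}; inequality \eqref{eq:half} follows the pattern of the latter. \citet{hassani17} prove it for gradient methods, and \citet{liu26} connect the multilinear extension to policy gradients with independent agents. The closest positive result is that of \citet{pasteris24}, who obtain the ratio $1-(1-1/K)^K$ with square-root regret from i.i.d.\ draws and exponential weights. Theorem~\ref{thm:iid}(c) only transfers their concavity argument to softmax SGD on a coupled pool. Improved ratios in the presence of an additive part are known for algorithms with value-oracle access \citep{svw17}. The last step in the proof of Theorem~\ref{thm:credit} is a smoothing argument of the kind used by \citet{abernethy15}.

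\paragraph{(3) What is new here.}
The stochastic methods in (2) rely on independent sampling or on a purpose-built rounding step. To our knowledge, the results above are the first approximation ratios for training the Plackett--Luce decoder itself. The main new facts are the tight $\Theta(1/K)$ ratio of its exact gradient, the sharp basin constant, and the opposite behavior of the uncorrected weights with and without sample reuse.

\section{Discussion and open problems}

\begin{itemize}
\item \textbf{Whether to correct.} In the worst case, use the uncorrected weights \eqref{eq:iid} at $n=K$, and restore duplicates before reusing a larger pool. Exact gradient flow never lowers $J$, so it is safe as a finishing phase.
\item \textbf{Scope.} These are worst-case results for tabular policies, and we report no experiments. The exponents in Theorem~\ref{thm:main} are not optimized. That theorem does not cover adaptive optimizers or non-vanishing noise, and the proof of Theorem~\ref{thm:landscape} suggests that suitably shaped noise may help. The instance in Theorem~\ref{thm:iid}(b) has an exhaustive pool.
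\item \textbf{Last iterates.} Our positive results concern the best or the average iterate. Last-iterate versions are open, as are the exact ratio of \eqref{eq:iid} at $n=K$ and its order at $n=K+1$ and $n=K+2$.
\item \textbf{Small $K$.} Theorem~\ref{thm:credit} is informative only for large $K$. We do not know whether its loss $\eps$ can be removed.
\end{itemize}

\appendix
\section{Full proof of Theorem~\ref{thm:main}(b) and (c)}\label{app:trap}

Use the instance \eqref{eq:instance} with $|B|=N$. Normalizing $f$ only rescales time, so we leave it unnormalized. All marginal values lie in $[0,3]$. The letters $d,g,b$ denote items of $D,G,B$, and the constants $c$ and those in $O(\cdot)$ are absolute.

Let $\beta=w(B)$ and $\omega=w(G)$. Let $\beta'$ be the weight of $B$ without its heaviest item, and $\beta''$ its weight without its $K$ heaviest items. Put $\delta=\omega/\beta''$ and $\Lambda=100K$. Each pick lies in $G$ with probability at most $\delta$, so $J\le5-1/K+K\delta$. Since $\OPT\ge K$, \emph{it suffices to keep $\delta\le K^{-2}$ at all times.}

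For an ordered list $\sigma$ of $K$ items, let $W_k\ge\beta''$ be the weight outside its first $k$ entries. Given the order, the gaps between clocks are exponential with rates $W_k$. So the \emph{mass} of the list is
\[
\nu(\sigma):=\E\big[T\,\ind\{\text{the ordered draw is }\sigma\}\big]=\prod_{i\in\sigma}w_i\cdot\prod_{k=0}^{K-1}\frac1{W_k}\cdot\sum_{k=0}^{K-1}\frac1{W_k}.
\]
The total mass is $\mu\le K/\beta''$. By \eqref{eq:u}, $u_i$ is the sum, over lists avoiding $i$, of the mass times the \emph{gain} from replacing the last entry by $i$. Since $(1+\frac1{4K})^{K+1}\le2$,
\begin{equation}\label{eq:stable}
\text{raising each $W_k$ by a factor at most $1+\tfrac1{4K}$ at most halves }\ \nu(\sigma)\Big/\prod_{i\in\sigma}w_i .
\end{equation}

\begin{lemma}[light items are rare]\label{lem:rare}
Let $H$ be disjoint from $B$, with $\delta_H:=w(H)/\beta''\le1/(4K)$. The lists meeting $H$ carry at most a fraction $2K\delta_H$ of the mass. The same holds among the lists avoiding a given decoy.
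\end{lemma}
\begin{proof}
Fix a position and the other $K-1$ entries, and let $\sigma^i$ be the list with $i$ in that position. Replacing $i\in H$ by an unused $b\in B$ raises each $W_k$ by at most $w_i\le\delta_HW_k$. By \eqref{eq:stable}, $w_b\,\nu(\sigma^i)\le2w_i\,\nu(\sigma^b)$. Summing over unused $i$ and $b$ gives $\sum_i\nu(\sigma^i)\le2\delta_H\sum_b\nu(\sigma^b)$. Now sum over the other entries and the $K$ positions.
\end{proof}

\begin{lemma}[the lightest decoy rises]\label{lem:rise}
Suppose $\delta\le1/(32K^3)$, and let the decoy $d$ satisfy
\[
w_d\le\big(1+\tfrac1{4K}\big)\min_{l\in D}w_l,\qquad w_d\le2\Lambda\beta,\qquad \max_bw_b\le\frac{w_d+\beta''}{4K}.
\]
Then $u_d\ge cK^{-6}\beta'/\beta^2$.
\end{lemma}
\begin{proof}
Let $Q$ be the mass of the lists avoiding $d$. A list avoiding both $d$ and $G$ contains at least two paraphrases. Its gain is therefore at least $1/K$ if it ends in a paraphrase, and $0$ if it ends in a decoy.

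In such a list, move the last paraphrase $b$ to the end. This map is at most $K$-to-one. It raises each $W_k$ by at most $w_b\le W_k/(4K)$, because $W_k\ge w_d+\beta''$. By \eqref{eq:stable}, at least a fraction $1/(2K)$ of the mass of these lists ends in a paraphrase. Lists meeting $G$ have gain at least $-3$. Lemma~\ref{lem:rare} now gives
\[
u_d\ge Q\Big(\frac{1-2K\delta}{2K^2}-6K\delta\Big)\ge\frac{Q}{4K^2}.
\]

To bound $Q$, put $a=1/(2\Lambda\beta)$ and consider two independent events. The first is that exactly two non-decoys ring by time $2a$: one paraphrase before $a$, and one after. Its probability is at least
\[
a^2e^{-2a(\beta+\omega)}\sum_{b\ne b'}w_bw_{b'}\ge a^2\beta\beta'/2 .
\]
The second is that $T_d>2a$ and $d$ is the last decoy to ring. By memorylessness and concavity of $1-e^{-x}$, its probability is at least
\[
e^{-2aw_d}\,\E\prod_{l\in D-d}(1-e^{-w_lT_d})\ge e^{-2}\big(1+\tfrac1{4K}\big)^{-K}\,\E(1-e^{-w_dT_d})^{K-2}\ge\frac{e^{-2}}{2K}.
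\]
When both events occur, $d\notin S$ and $T\ge a$. So $Q\ge c\,a^3\beta\beta'/K$, and the claim follows.
\end{proof}

\begin{lemma}[inside the trap]\label{lem:inside}
Suppose $\delta\le1/8$ and $w_d\ge\Lambda\beta/2$ for every decoy. Then, for all $g$ and $b$,
\[
u_g\le-\frac1{2\beta},\qquad-\frac1{8\beta}\le u_b\le\frac{4\omega}{\beta^2}\le\frac{4\delta\beta'}{\beta^2}.
\]
\end{lemma}
\begin{proof}
Let $X$ be the first non-decoy clock and $Y$ the last decoy clock. Then $8/(9\beta)\le\E X\le1/\beta$ and $\E Y\le\sum_d1/w_d\le1/(50\beta)$. The identity of the first non-decoy is independent of $(X,Y)$, and it lies in $B$ with probability $\beta/(\beta+\omega)\ge8/9$. If $X>Y$, then $S_{K-1}=D$ and $T=X$. Otherwise $T\le Y$.

On $\{X>Y\}$, the gain of $g$ is $-1$ if the last item is a paraphrase, and $0$ otherwise. It never exceeds $1$. Hence $u_g\le-\frac89(\E X-\E Y)+\E Y\le-1/(2\beta)$.

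On $\{X>Y\}$ the gain of $b$ is nonnegative, so $u_b\ge-3\,\E Y$. A positive gain is at most $2$ and requires $S\cap B=\emptyset$, which forces the first non-decoy into $G$. Hence $u_b\le2(\omega/\beta)\,\E(X+Y)\le4\omega/\beta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\eps=c_1K^{-7}$, with $c_1$ a small absolute constant, and $N=\lceil K^2/\eps^2\rceil$. Take $x(0)=0$ in \eqref{eq:track}. If the constant in the theorem is small enough, Doob's inequality shows that, with probability at least $1-\rho$, we have $\|\theta(r)-x(r)\|_\infty\le\eps$ for all $r$. Gradient flow satisfies this too. The rest of the argument is deterministic.

Put $z_i=e^{-x_i}$, so that $\dot z_i=-(1+O(\eps))u_i$. We show that $z_b\le8z_g$ for all $b$ and $g$ at all times. Whenever this holds, $w_g\le9w_b$, so
\[
\delta\le\frac{9K}{N-K}=O(c_1^2K^{-15}).
\]
This is small enough for the theorem and for the three lemmas. There are three stages; if one never ends, nothing further is needed. The first two take place in the region
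\[
\mathcal U=\{z_b\in[\tfrac12,2]\text{ and }z_g\ge\tfrac14\text{ for all }b,g\}.
\]
There we measure time by $s=\int\mu\,dr$, so that $|dz_i/ds|\le4$.

\emph{Stage 1: until some $z_d$ falls to $\eps$.} In $\mathcal U$ we have $w(D\cup G)=O(K/\eps)$ and $\beta''\ge(N-K)/3$. By Lemma~\ref{lem:rare}, all but a fraction $O(\eps)$ of the mass lies on lists contained in $B$. On those lists the gains of $d,g,b$ are $2+1/K$, $1$ and $0$. Therefore
\[
z_d=1-\big(2+\tfrac1K+O(\eps)\big)s,\qquad z_g=1-(1+O(\eps))s,\qquad z_b=1+O(\eps)s .
\]
Since $z_d>0$, we have $s\le\frac12+O(\eps)$, and the trajectory stays in $\mathcal U$. At the end of the stage, every $z_d=O(\eps)$, every $z_g\ge\frac12-O(\eps)$, and every $z_b=1+O(\eps)$.

\emph{Stage 2: until the gap
\[
\Gamma:=\min_dx_d-\log\Big(\Lambda\sum_be^{x_b}\Big)
\]
is nonnegative.} In $\mathcal U$, Lemma~\ref{lem:rise} applies to any decoy with the largest $z_d$. It gives $u_d\ge cK^{-6}/N\ge c'K^{-7}\mu$. So $\max_dz_d$, which is positive and starts at $O(\eps)$, decreases at rate at least $c'K^{-7}/2$ in $s$. The stage therefore lasts $O(\eps K^7)$, which is at most $1/100$ for small $c_1$. Throughout it, $z_g\ge0.45$ and $z_b\in[0.95,1.05]$. So the trajectory stays in $\mathcal U$, and at the end
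\begin{equation}\label{eq:inv}
\Gamma\ge0\qquad\text{and}\qquad z_b\le3z_g\ \text{ for all }b,g .
\end{equation}

\emph{Stage 3: \eqref{eq:inv} persists.} It is enough to argue inside the larger open region where $\Gamma>\log\frac34$ and $z_b<8z_g$. There Lemma~\ref{lem:inside} applies, and it shows that each $3z_g-z_b$ is increasing.

Suppose $\Gamma\le0$ at some time, and let $d$ have the smallest $x_d$. Then $\Lambda\beta/2\le w_d\le2\Lambda\beta$, so Lemma~\ref{lem:rise} applies and
\[
\dot x_d=w_du_d\ge cK^{-5}\beta'/\beta .
\]
By Lemma~\ref{lem:inside},
\[
\frac d{dr}\log\sum_be^{x_b}\le\max_bw_bu_b\le4\delta\beta'/\beta,
\]
which is smaller. So the Lipschitz function $\Gamma$ has positive derivative at almost every time when $\Gamma\le0$, and it cannot become negative. Hence \eqref{eq:inv} holds forever.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $N=\lceil\exp(CK^8)\rceil$, with $C$ a large absolute constant. After a time change, the natural flow is $\dot\theta_i=u_i/\mu\in[-3,3]$. By symmetry, the logits stay equal within each of $D$, $G$ and $B$. The field is invariant under a common shift of the logits, so we may evaluate it with $w_b=1$. Put $a=\theta_d-\theta_b$ and $y=\theta_g-\theta_b$. It suffices to keep $y\le0.7\log N$, since then $\delta\le N^{-1/4}$.

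\emph{Stage 1: until $a=\log(c_2N/K^2)$, with $c_2$ small.} While $y\le a$, Lemma~\ref{lem:rare} puts all but a fraction $O(c_2)$ of the mass on lists contained in $B$. So $\dot a\ge1.9$ and $\dot y\le1.1$. This preserves $y\le a$, and $y\le0.6\log N$ throughout the stage.

\emph{Stage 2: until $a=\log(\Lambda N)$.} Lemma~\ref{lem:rise} gives $u_d/\mu\ge cK^{-7}$. A positive gain for $b$ requires a list meeting $G$, so Lemma~\ref{lem:rare} gives $u_b/\mu\le4K\delta$. Hence $\dot a\ge cK^{-7}/2$. As $a$ must rise by only $O(\log K)$, the stage lasts $O(K^7\log K)$. Since $\dot y\le6$, the variable $y$ rises by at most $0.1\log N$.

\emph{Stage 3.} While $a\ge\log(\Lambda N)$, Lemma~\ref{lem:inside} gives $\dot y<0$. At $a=\log(\Lambda N)$, Lemmas~\ref{lem:rise} and~\ref{lem:inside} give $u_d-u_b\ge(cK^{-6}-4\delta)\beta'/\beta^2>0$. So $a$ never falls below that level, and $y\le0.7\log N$ at all times.
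\end{proof}

\end{document}
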